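# Reducing the Fine-Gray competing risks model to the Cox model: optimal cost under independent censoring and a smoothness threshold under covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under random censoring, the Fine-Gray proportional subdistribution hazards (PSH) model is fitted by a weighted pseudo-likelihood, so results for the Cox model have had to be carried over one at a time. This article studies when they can be carried over all at once. We construct randomized transformations that turn $n$ iid competing risks records into a sample within total variation distance $\delta$ of an ordinary censored sample, which is a Cox sample when the PSH model holds. The price is that some observed failures become censored. For independent censoring with an arbitrary unknown law, the optimal worst-case expected number of lost failures has order $\min\{n,\sqrt{n\log(1/\delta)}\}$ for large $n$ and small $\delta$, whatever the number of covariates. When the censoring log-hazard is smooth in time and has Sobolev smoothness $s$ in $d$ specified covariates, and positivity conditions hold, the error and the lost fraction can both vanish uniformly if and only if $s>d/2$. They cannot both vanish if censoring may depend on one unidentified covariate among $p\gg n$. For bounded covariates and a continuous baseline, we obtain a finite-sample Lasso bound from the reduced data.

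**KEYWORDS:** artificial censoring, competing risks, Cox model, Fine-Gray model, safe feature screening

## 1 | INTRODUCTION

The Fine-Gray model [1] is a Cox model for the time to the event of interest, with that time set to infinity after a competing event. If every potential censoring time were recorded, Cox theory would apply directly. Under random censoring, a competing event hides the subject's censoring time. Estimated inverse probability of censoring weights (IPCW) are used in its place, and the score is no longer a martingale. Penalized estimation [2], scalable computation [3] and high dimensional inference [4] have therefore each needed a separate development.

Safe feature elimination is an exception. Wang et al [5], following a derivation for the Cox model [6], obtained the PSH-SAFE rule for the Lasso, and the weights do not appear in it. The rule remains valid when the weights are replaced by zeros and ones, which gives an ordinary partial likelihood. This suggests a broader question. Can the zeros and ones be chosen from the data so that the result has the *distribution* of a Cox sample? If so, guarantees for the Cox model transfer to the PSH model in any dimension.

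Existing methods do not achieve this. Ruan and Gray [7] impute the hidden censoring times from a fitted distribution; see also Dietrich et al [8] and, for conformal prediction, Sesia and Svetnik [9]. Weighting has been extended to covariate-dependent [10] and partly administrative [11] censoring. In these approaches, the error in the fitted censoring law must be analyzed for each statistic. Our lower bound shows that imputation alone cannot produce the required distribution. Some observed failures must be given up.

In this article we determine how many. For independent censoring, Theorems 1 and 2 give the optimal order without regularity conditions. For covariate-dependent censoring, Theorem 3 needs only a preliminary estimate of the log-hazard with error $o(1/\sqrt{\log n})$ in the norm of a bounded feature map. Theorem 4 gives the resulting sharp threshold for Sobolev classes under positivity.

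Several ingredients have precedents. Artificial censoring was used for another purpose by Lin et al [12]. Step 2 of Algorithm 1 is the fiducial sampler of Cui and Hannig [13], with failure and censoring interchanged. Algorithm 2 is related in spirit to approximate co-sufficient sampling [14] and to the Gaussian fixed point walk of Liu et al [15]. The lower bounds are akin to those for sample amplification [16] and asymptotic nonequivalence [17].

Section 2 presents the reductions and their limits. Section 3 applies them to the Lasso and to safe screening, and Section 4 discusses their scope. Proofs are in the appendices.

## 2 | REDUCTION OF THE PROPORTIONAL SUBDISTRIBUTION HAZARDS MODEL TO THE COX MODEL

### 2.1 | Preliminaries

Subject $i$ has covariates $X_i\in\mathbb R^p$, failure time $T_i\in(0,\infty)$, cause $\varepsilon_i\in\{1,2\}$ and censoring time $C_i$. The $n$ subjects are iid. Write $W_i=(X_i,T_i,\varepsilon_i)$. We observe $X_i$, $y_i=T_i\wedge C_i$, $\Delta_i=I(T_i\le C_i)$ and $\Delta_i\varepsilon_i$.

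Let $T_i^*=T_i$ if $\varepsilon_i=1$, and $T_i^*=\infty$ otherwise. The PSH model is

$$P(T_i^*>t\mid X_i)=\exp\{-\Lambda_{10}(t)e^{\beta_0^TX_i}\}.\tag{1}$$

A **reduction** is a randomized function of the observed data that returns a record $(X_i,y_i',\Delta_i')$ for every subject. It may not invent failures: $\Delta_i'=1$ is allowed only for an observed cause 1 failure, and then $y_i'=y_i$. Its **loss** $L$ is the number of observed cause 1 failures with $\Delta_i'=0$.

A reduction has **error at most $\delta$** if the law of its entire output is within total variation distance $\delta$ of the law of

$$\big(X_i,\;T_i^*\wedge C_i^\circ,\;I(T_i^*\le C_i^\circ)\big)_{i\le n}\tag{2}$$

for some finite random vector $C^\circ$ that is conditionally independent of $(T_i^*)_{i\le n}$ given $(X_i)_{i\le n}$.

Under (1), the sample (2) is a Cox sample with noninformative censoring. Hence *any guarantee that holds with probability $1-\alpha$ for that Cox sample holds with probability at least $1-\alpha-\delta$ for the reduced data*. Model (1) is not otherwise used until Section 3.

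Both algorithms below produce times $C_i'$ with $C_i'\le y_i$ whenever $\Delta_i=0$. The output $y_i'=T_i^*\wedge C_i'$, $\Delta_i'=I(T_i^*\le C_i')$ can then be computed from the data. Subjects set aside as a pilot receive $C_i'=0$. Their failure times do not enter the output and may be replaced by fresh copies in (2).

### 2.2 | Independent censoring

Assume that $C_i$ is independent of $W_i$, as Kaplan-Meier weighting requires. The function $G(t)=P(C_i\ge t)$ is unknown and arbitrary.

Let $0<\delta\le1/2$, $u=\log(4/\delta)$ and $r=\lceil10u\rceil$. If $n<25r$, set every $C_i'=0$. Otherwise let $J$ be the largest integer with $r4^J\le n$, and put

$$m=r2^J,\qquad N=n-m,\qquad b_j=N2^{-j-1},\qquad \mu_j=(j+2)\sqrt{2^ju/N}.$$

Subjects $1,\dots,m$ form the pilot, and the others form the main sample.

**Algorithm 1.**

1. Order the records by $y_i$, placing failures before censorings at equal times and breaking other ties at random. Denote this order by $\preceq$. For $1\le j\le J$, boundary $j$ is the $(m2^{-j})$th last pilot record and $\tau_j$ is its time; set $\tau_0=0$. Epoch $j$ consists of the main records between boundaries $j-1$ and $j$, where epoch 1 starts at the beginning. Write $b(i)=b_j$ for $i$ in epoch $j$.

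2. Let $a_i$ be the number of main records at or after $i$. Draw independent standard exponentials $\xi_i$. Summing over main records, set
$$V_i=\sum_{l\preceq i,\ \Delta_l=0}\xi_l/a_l,\qquad E_i=V_i+\Delta_i\xi_i .$$

3. For each censored record in an epoch, draw an independent Bernoulli variable $B_i$ with mean $\min\{1,b(i)/a_i\}$. Summing over these records, set
$$\hat\Lambda(t)=\mu_j+\sum_{i:\,y_i\le t}B_i/b(i)\qquad(\tau_{j-1}\le t<\tau_j),$$
and $\hat\Lambda(t)=\infty$ for $t\ge\tau_J$.

4. For each main subject set $C_i'=\inf\{t\ge0:\hat\Lambda(t)\ge E_i\}$. If $\Delta_i=0$, replace $C_i'$ by $C_i'\wedge y_i$.

The thinning in step 3 removes the information that the observed censorings carry about the failures.

**Theorem 1** (Reduction under independent censoring). *Let $C_i$ be independent of $W_i$. For every $n$, $p$, $G$ and law of $W_i$, the following hold.*

*(a) There are a random survival function $G^\circ$, independent of the main $W_i$, and times $C_i^\circ$ that are iid from $G^\circ$ given $G^\circ$ and the main $W_i$, such that*
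$$P(C_i'=C_i^\circ\text{ for all main }i)\ge1-\delta .$$
*In particular, Algorithm 1 has error at most $\delta$.*

*(b) The loss satisfies $\mathrm EL\le28\sqrt{n\log(4/\delta)}$.*

*(c) If the law of $(T_i,C_i)$ is fixed, $u=o(n)$ and $P(y_i\ge t)>0$, then $\sup_{s\le t}|G^\circ(s)-G(s)|=O_p(\sqrt{u/n})$.*

The dependence on both $n$ and $\delta$ is optimal.

**Theorem 2** (Optimality). *There are absolute constants $c,\delta_0,n_0>0$ with the following property. Let $n\ge n_0$ and $\delta\le\delta_0$. Any reduction with error at most $\delta$ for all distributions with independent censoring satisfies*
$$\mathrm EL\ge c\min\{n,\sqrt{n\log(1/\delta)}\}$$
*for one of them. That distribution has constant covariates and discrete failure and censoring times.*

These theorems are proved in Appendices A and B.

### 2.3 | Covariate-dependent censoring

Now assume that $C_i$ is independent of $(T_i,\varepsilon_i)$ given $X_i$. Follow-up ends at time 1, so $C_i\le1$, and the censoring hazard on $[0,1)$ is $h(t,x)=e^{g(t,x)}$. Suppose that

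$$g(t,x)=\hat g(t,x)+\gamma^TZ(t,x),\qquad \|Z(t,x)\|_2\le1,\qquad\|\gamma\|_2\le\rho .\tag{3}$$

The bounded function $\hat g$, the feature map $Z$ and the radius $\rho>0$ are known, while $\gamma$ is not. Typically $\hat g$ is fitted on a pilot sample. The dimension of $Z$ is finite but arbitrary. For $0<\delta<1$, set

$$\sigma=\rho/\delta,\qquad\mu=\rho+\sigma^2/2+\sigma\sqrt{2\log(2n/\delta)},\qquad h'(t,x)=e^{\hat g(t,x)+\mu}.$$

**Algorithm 2.** Draw $\theta\sim N(0,\sigma^2I)$. Process subjects $1,\dots,n$ in turn, carrying $\theta$ from each to the next.

1. Generate the ticks of a Poisson process on $[0,1)$ with rate $h'(t,X_i)$.
2. Visit the ticks $t<y_i$ in order, writing $z=Z(t,X_i)$. With probability $\min\{1,\exp(\theta^Tz-\sigma^2\|z\|_2^2/2-\mu)\}$, cancel the tick and subtract $\sigma^2z$ from $\theta$. At the first tick that is not cancelled, set $C_i'=t$ and move to the next subject.
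3. If all these ticks are cancelled and the subject was censored at $y_i<1$, set $C_i'=y_i$ and add $\sigma^2Z(y_i,X_i)$ to $\theta$.
4. In the remaining case, let $C_i'$ be the first tick after $y_i$, or 1 if there is none.

**Theorem 3** (Reduction under covariate-dependent censoring). *Under the assumptions of this subsection, the law of $(W_i,C_i')_{i\le n}$ is within total variation distance $\delta$ of that of an iid sample $(W_i,C_i^\circ)_{i\le n}$ in which, given $W_i$, the time $C_i^\circ\le1$ has the known hazard $h'(t,X_i)$ on $[0,1)$. Thus Algorithm 2 has error at most $\delta$. Moreover, $\mathrm EL\le(\mu+\delta)n$.*

The proof is in Appendix C. If $\rho\sqrt{\log n}\to0$, the choice $\delta=\max\{(\rho\sqrt{\log n})^{1/2},1/n\}$ makes both the error and the lost fraction vanish. In contrast, the usual total variation bound for treating $\hat g$ as the truth has order $\rho\sqrt n$.

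To describe the reach of Theorem 3, fix $d\ge1$, $B>0$ and $0<c_1\le1/2$. Let $\psi_{lk}(t,v)$, $l\in\mathbb N_0$, $k\in\mathbb N_0^d$, be the orthonormal cosine basis on $[0,1]\times[0,1]^d$. Let $\mathcal P_s$ consist of the distributions with conditionally independent censoring and follow-up ending at 1 for which:

- the first $d$ covariates take values in $[0,1]^d$ and have density at least $c_1$ there;
- $P(T_i\ge1\mid X_i)\ge c_1$;
- the log-hazard $g=\sum g_{lk}\psi_{lk}$ depends only on time and those $d$ covariates, and
$$\sum a_{lk}g_{lk}^2\le B^2,\qquad a_{lk}=(1+l)^2(1+\|k\|_2)^{2s}.$$

Subject to these conditions, the failure times and causes may depend on all $p$ covariates in any way, and the failure times may be discrete.

**Theorem 4** (Sharp threshold).

*(a) If $s>d/2$, there are reductions whose error and $\mathrm EL/n$ are both $O(n^{-a})$ for some $a>0$, uniformly over $\mathcal P_s$ and $p$.*

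*(b) If $0<s\le d/2$, there are $\delta_0,c>0$, not depending on $n$, such that any reduction with error at most $\delta_0$ throughout $\mathcal P_s$ has $\mathrm EL\ge cn$ for some member of $\mathcal P_s$.*

*(c) The conclusion of (b) also holds for the class in which $X_i$ is uniform on $\{-1,1\}^p$ and $g(t,x)=\gamma x_k$, with $k$ and $\gamma\in[-1,1]$ unknown, provided $p/n$ exceeds an absolute constant.*

The proof is in Appendix D. Ultrahigh dimension in the failure model therefore costs nothing, whereas a single unidentified covariate in the censoring model can prevent a reduction with negligible loss.

## 3 | LASSO ESTIMATION AND SAFE SCREENING

For the reduced data, let $f'=\sum_i\Delta_i'$ and $R_i'=\{j:y_j'\ge y_i'\}$. Define

$$l(\beta)=\sum_{i:\Delta_i'=1}\Big\{\beta^TX_i-\log\sum_{j\in R_i'}e^{\beta^TX_j}\Big\},\qquad \hat\beta\in\arg\max_\beta\{l(\beta)-\lambda\|\beta\|_1\}.$$

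Let $D(v)=l(\beta_0)+v^T\nabla l(\beta_0)-l(\beta_0+v)$. This is the sum, over risk sets, of the Kullback-Leibler divergences between the failure probabilities under $\beta_0$ and under $\beta_0+v$. With $S$ the support of $\beta_0$, the compatibility factor is

$$\phi=\inf\Big\{-|S|\,v^T\nabla^2l(\beta_0)v\big/\|v_S\|_1^2:\ v\ne0,\ \|v_{S^c}\|_1\le3\|v_S\|_1\Big\}.$$

**Theorem 5** (Lasso on the reduced data).

*(a) Suppose that (1) holds with $\Lambda_{10}$ continuous, that $\|X_i\|_\infty\le1$, and that the reduction has error at most $\delta$. Let*
$$\lambda\ge2\sqrt{(f'+1)\log\{(f'+1)p^2/\delta^2\}}.$$
*With probability at least $1-2\delta$,*
$$\|\nabla l(\beta_0)\|_\infty\le\lambda/2,\qquad D(\hat\beta-\beta_0)\le\tfrac32\lambda\|\beta_0\|_1 .$$
*On the same event, if $0<\lambda|S|\le\phi/66$, then $\|\hat\beta-\beta_0\|_1\le33\lambda|S|/\phi$.*

*(b) For any $\lambda$, a feature eliminated from the original data by the Lasso PSH-SAFE rule [5] has $\hat\beta_k=0$ for every possible output of Algorithms 1 and 2.*

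Part (a) follows the Cox argument of Huang et al [18] and illustrates the transfer. The corresponding IPCW analysis [4] assumes independent censoring with a bounded hazard, a baseline hazard bounded above and below, and positivity at the end of follow-up. Combined with Theorem 1, the score bound in (a) needs none of the hazard bounds and no positivity. Combined with Theorem 3, it allows covariate-dependent censoring. As in the Cox model, a lower bound on $\phi$ requires further conditions. The proof is in Appendix E.

## 4 | DISCUSSION

Under independent censoring, a PSH sample can be turned into a Cox sample, up to error $\delta$, at a cost of order $\sqrt{n\log(1/\delta)}$ failures. This order is optimal in the worst case. Over the classes $\mathcal P_s$, a reduction with vanishing error and lost fraction exists exactly when $s>d/2$.

The transferred guarantees concern procedures applied to the reduced data. They are not statements about the IPCW estimator, and no efficiency comparison with it is claimed. Because the new censoring law varies with $n$, an asymptotic Cox theorem must allow such variation in order to transfer. The constants have not been optimized, and the loss bounds are informative only for large cohorts. We report no numerical study. The optimal polynomial rate in Theorem 4(a) remains open.

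## APPENDIX A. PROOF OF THEOREM 1

Auxiliary notation is local to each appendix.

We have $u>2$ and $r\le10.5u$. If $n<25r$, then (a) is trivial and $L\le n\le17\sqrt{nu}$. Assume $n\ge25r$. Then

$$J\ge2,\qquad m\le\sqrt{nr}\le n/5,\qquad n2^{-J}\le2\sqrt{nr},\qquad b_J\ge0.4\sqrt{nr}\ge20u .$$

**Time change.** Put $\Lambda=-\log G$ and $Q(s)=\sup\{t:\Lambda(t)\le s\}$. By left continuity, $Q(s)\ge t$ if and only if $s\ge\Lambda(t)$. We may therefore write $C_i=Q(U_i)$ with $U_i$ standard exponential.

Give record $i$ the transformed time $\Lambda(T_i)\wedge U_i$. Ordering tied censored records by $U_i$ is a uniform random tie-break given the observed data. With this choice, the transformed times are nondecreasing along $\preceq$.

Condition on the pilot, the main $W_i$ and the tie-breaking order for failures. In transformed time, censorings in the main sample occur at rate $a(s)$, the number at risk just before $s$. Each removes a uniformly chosen subject at risk. Realize them as the points $(s,v)$ with $v\le a(s)$ of an independent unit Poisson process $\Pi$ on $(0,\infty)^2$.

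Let $\tilde b(s)=b_j$ between the transformed times of boundaries $j-1$ and $j$, and $\tilde b(s)=0$ after boundary $J$. Given the data, the heights of the censoring points are independent and uniform on $(0,a_i)$. So we may take $B_i$ to indicate that the height is at most $b(i)$. Define

$$\Lambda^\circ(t)=\mu_j+\sum_{(s,v)\in\Pi:\ v\le\tilde b(s),\ Q(s)\le t}1/\tilde b(s)\qquad(\tau_{j-1}\le t<\tau_j),$$

with $\Lambda^\circ=\infty$ from $\tau_J$ onward. This function depends only on $\Pi$ and the pilot. Set

$$C_i^\circ=\inf\{t\ge0:\Lambda^\circ(t)\ge E_i\},\qquad G^\circ(t)=e^{-\Lambda^\circ(t-)},$$

where $\Lambda^\circ(0-)=0$.

**The $E_i$ are iid exponential.** Condition also on $\Pi$. Suppose that some records have been processed, $a$ subjects remain, and the running sum in step 2 equals $V$. We claim that, given this history, the values $E_i-V$ of the remaining subjects are iid standard exponential.

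We use induction on $a$, the case $a=0$ being trivial. The history and the conditioning determine whether the next record is a censoring or the failure of a specified subject.

- At a failure, the subject receives a fresh exponential $\xi_i$, and the induction hypothesis applies to the others.
- At a censoring, a uniformly chosen subject receives $\xi/a$. By the induction hypothesis, the others receive $\xi/a$ plus iid exponentials. This is the representation of $a$ iid exponentials by their minimum, its position and the excesses.

Hence the $E_i$ are iid standard exponential and independent of $\Pi$, the pilot and the main $W_i$. The $C_i^\circ$ therefore have the law stated in (a).

**The risk sets are large enough.** Let $A_j$ be the number of main records after boundary $j$, and let $\mathcal A=\{A_j\ge b_j\text{ for all }j\}$. Put $r_j=m2^{-j}$.

If $A_j<b_j$, then at least $r_j$ of the last $r_j+\lceil b_j\rceil-1$ records belong to the pilot. By exchangeability, this count is hypergeometric with mean at most $(r_j+b_j)m/n\le0.6r_j$. The Chernoff bound, which holds for sampling without replacement [19], gives probability at most $(0.6e^{0.4})^{r_j}\le e^{-r_j/10}$. Thus

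$$P(\mathcal A^c)\le\sum_{i\ge0}e^{-u2^i}\le2e^{-u}.$$

On $\mathcal A$ we have $\tilde b\le a$, so $\hat\Lambda=\Lambda^\circ$.

**The truncation in step 4 is unlikely to act.** Condition on ordered data in $\mathcal A$. Fix $j$ and let $\vartheta=\sqrt{ub_j}\le b_j/2$. For censored records $l$ in epochs $1,\dots,j$, the variables $Y_l=\xi_l/a_l-B_l/b(l)$ are independent and centered, and

$$\mathrm Ee^{\vartheta Y_l}\le\frac{1-\vartheta/a_l+\vartheta^2/\{2a_lb(l)\}}{1-\vartheta/a_l}\le\exp\Big\{\frac{u}{2(a_l-\vartheta)}\Big\}.$$

The $a_l$ are distinct integers in $[b_j+1,N]$, so

$$\sum_l(a_l-\vartheta)^{-1}\le\log(2N/b_j)=(j+2)\log2 .$$

Also $\vartheta\mu_j=u(j+2)/\sqrt2$. By Doob's inequality, some partial sum of the $Y_l$ exceeds $\mu_j$ with probability at most $e^{-0.36u(j+2)}$. These probabilities sum over $j$ to at most $2e^{-u}$.

Outside these events, every censored record in an epoch has $E_i=V_i\le\hat\Lambda(y_i)$. Records after boundary $J$ have $\hat\Lambda(y_i)=\infty$. Thus $C'=C^\circ$ on the main sample with probability at least $1-4e^{-u}=1-\delta$, which proves (a).

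**Loss.** Condition on the ordered data, no longer assuming $\mathcal A$. Put $\bar a_l=\max\{a_l,b(l)\}$. A failure $i$ in epoch $j$ is lost only if $C_i'<y_i$, which implies

$$\xi_i\le\mu_j+S_i,\qquad S_i=\sum_{l\prec i,\ \Delta_l=0}\{B_l/b(l)-\xi_l/\bar a_l\}.$$

The sum $S_i$ is centered and independent of $\xi_i$. Its variance is

$$\sum_l\frac1{\bar a_lb(l)}\le\frac1{b_j}\sum_{a=1}^N\frac1{\max(a,b_j)}\le\frac{j+2}{b_j}.$$

The failure is therefore lost with probability at most $\mu_j+\frac12\sqrt{(j+2)/b_j}\le1.3\mu_j$.

Each of the $m+1$ gaps determined by the pilot contains $N/(m+1)$ main records on average. So epoch $j$ has expected size at most $1.02N2^{-j}$, and $\mathrm EA_J\le n2^{-J}$. Counting all pilot records and all records after boundary $J$ as lost gives

$$\mathrm EL\le3\sqrt{nr}+1.02\cdot1.3\sqrt{nu}\sum_{j\ge1}(j+2)2^{-j/2}\le28\sqrt{nu},$$

since the series is less than 13.1. This proves (b).

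**The new censoring law.** Fix $j$ with $2^{-j}<P(y_i\ge t)$. With probability tending to one, $j\le J$ and $\tau_j\ge t$. Then $\tilde b\ge b_j$ on $[0,\Lambda(t))$.

For $s\le t$, the difference $\Lambda^\circ(s-)-\Lambda(s)$ is a margin of at most $\mu_j$ plus a compensated Poisson integral. Given the pilot, that integral has variance at most $\Lambda(t)/b_j$. Doob's inequality gives (c). ∎

## APPENDIX B. PROOF OF THEOREM 2

Let each subject fail from cause 2 at time 1 or from cause 1 at time 3, with equal probabilities. Let $C_i=5$ with probability $q$, and $C_i=2$ otherwise. Give $q$ the uniform prior on $(0,1)$, and let $\ell$ be the expected loss averaged over this prior. It suffices to bound $\ell$ from below.

Let $A$ be the number of subjects without a competing event, and let $f$ be the number of observed cause 1 failures. The posterior law of $q$ is Beta$(f+1,A-f+1)$. Put $M=\#\{i:y_i'\ge3\}$ and $f'=\sum_i\Delta_i'\le f$.

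Under (2), $f'$ given $M$ is Bin$(M,1/2)$. Let $P$ be the actual law of $(q,M,f')$. Let $Q$ have the same marginal for $(q,M)$, with $f'\sim\text{Bin}(M,1/2)$ given $(q,M)$. Then $P$ and $Q$ are within total variation distance $2\delta$.

By Stirling's formula, there is an absolute $C_0\ge1$ such that

$$P\{\text{Bin}(M,1/2)\ge M/2+w\}\ge e^{-C_0w^2/M}\qquad(\sqrt M\le w\le M/8).$$

Set $\kappa=1/(1600C_0)$ and

$$x=\min\Big\{\frac{\kappa\sqrt n}8,\ \sqrt{\frac\kappa{C_0}\log\frac\kappa{20\delta}}\Big\},\qquad w=x\sqrt n,\qquad\pi=e^{-C_0x^2/\kappa}.$$

For suitable $n_0$ and $\delta_0$ we have $x^2\ge180/\kappa$. Then $2\pi\le\kappa/10$, and by construction $2\delta\le\kappa\pi/10$. We show that $\ell>\kappa w/60$, which proves the theorem. Suppose otherwise.

Let $\mathcal I=\{\kappa n\le M\le4\kappa n\}$ and $\mathcal F=\{nq<M+w\}$. Given $(q,M)$ with $M$ in this range, the event $\{f'\ge M/2+w\}$ has $Q$-probability at least $\pi$. Thin it by an auxiliary coin whose bias depends only on $M$. This gives an event $\mathcal E\subset\mathcal I\cap\{f'\ge M/2+w\}$ with $Q(\mathcal E\mid q,M)=\pi$ on $\mathcal I$.

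**Lower bound on $P(\mathcal E\cap\mathcal F)$.** We have

$$|M-nq|\le|M-2f'|+2(f-f')+|2f-nq|.$$

By the Chebyshev and Markov inequalities, the three terms reach $w/3$ with probabilities at most $9/x^2+2\delta$, $6\ell/w$ and $9/x^2$. These sum to at most $0.3\kappa$.

If $2\kappa\le q\le3\kappa$ and $|M-nq|<w$, then $\mathcal I\cap\mathcal F$ occurs. Hence $P(\mathcal I\cap\mathcal F)\ge0.7\kappa$, and

$$P(\mathcal E\cap\mathcal F)\ge0.7\kappa\pi-2\delta\ge0.6\kappa\pi.\tag{B1}$$

**Upper bound on $P(\mathcal E\cap\mathcal F)$.** Let $z=w/(40\kappa)\le n/320$. Hoeffding's inequality gives $P(|A-n/2|>z)\le2\pi^2\le\kappa\pi/10$.

The event $\mathcal E\cap\{|A-n/2|\le z\}$ is determined by the data and auxiliary randomness. On it, the posterior variance of $nq$ is at most $n$, and the posterior mean is

$$\frac{n(f+1)}{A+2}\ge\frac{M+2w}{1+2(z+2)/n}\ge M+2w-10\kappa(z+2)\ge M+\frac{3w}2 .$$

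So $\mathcal F$ has posterior probability at most $4/x^2\le\kappa/45$ there. It follows that

$$P(\mathcal E\cap\mathcal F)\le(\kappa/45)(\pi+2\delta)+\kappa\pi/10<0.2\kappa\pi,$$

which contradicts (B1). ∎

## APPENDIX C. PROOF OF THEOREM 3

Condition on all the $W_i$. Let $\varphi$ be the density of $N(\gamma,\sigma^2I)$. For a given subject and time, write $z=Z(t,X_i)$ and

$$w(\theta)=\exp\{\hat g+\theta^Tz-\sigma^2\|z\|_2^2/2\},\qquad a(\theta)=\min\{w(\theta),h'\}.$$

Expanding the Gaussian density and using (3) gives

$$h\,\varphi(\theta-\sigma^2z)=w(\theta)\varphi(\theta).\tag{C1}$$

This identity trades the unknown hazard $h$ for the known function $w$.

**An ideal process.** Realize $C_i$ as the first point of a Poisson process of rate $h$, truncated at 1. Call the points of this process real points. Modify Algorithm 2 in two ways.

- Start from $\theta\sim\varphi$.
- At a real point before $T_i\wedge1$, perform step 3 only with probability $(a/w)(\theta+\sigma^2z)$. Otherwise ignore that point and continue.

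Let $C_i^\circ$ be the resulting times. Before $T_i\wedge1$, the ideal process has three transitions.

| Transition | Rate | Effect |
|---|---|---|
| Cancelled tick | $a(\theta)$ | Move to $\theta-\sigma^2z$ and continue |
| Uncancelled tick | $h'-a(\theta)$ | Stop at $\theta$ |
| Accepted real point | $h\,(a/w)(\theta+\sigma^2z)$ | Stop at $\theta+\sigma^2z$ |

Suppose the state has density $\varphi$ when the subject's turn begins. Let $p_t(\theta)$ be the subdensity of the state on the event that the process has not stopped by time $t$. The rates are bounded, so $p_t$ is the unique solution of the forward equation

$$\partial_tp_t(\theta)=-\big\{h'+h\,(a/w)(\theta+\sigma^2z)\big\}p_t(\theta)+a(\theta+\sigma^2z)\,p_t(\theta+\sigma^2z).$$

Put $G'(t)=\exp(-\int_0^th')$. For $p_t=G'(t)\varphi$, the two terms containing $a$ cancel, by (C1) evaluated at $\theta+\sigma^2z$. Hence $p_t=G'(t)\varphi$.

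By (C1) again, the joint density of stopping at time $t$ with final state $\theta$ is

$$G'(t)\big[\{h'-a(\theta)\}\varphi(\theta)+h\,(a/w)(\theta)\,\varphi(\theta-\sigma^2z)\big]=G'(t)\,h'\,\varphi(\theta).$$

If the process reaches $T_i\wedge1$ without stopping, the state again has density $\varphi$, and step 4 continues independently with hazard $h'$. Thus $C_i^\circ$ has hazard $h'$, and the final state has density $\varphi$ and is independent of $C_i^\circ$.

Apply this argument to each subject in turn, conditionally on the earlier $C_j^\circ$. It follows that, given all the $W_i$, the times $C_i^\circ$ are independent with hazards $h'(t,X_i)$.

**Coupling.** The laws $N(0,\sigma^2I)$ and $N(\gamma,\sigma^2I)$ are within total variation distance $\rho/(2\sigma)=\delta/2$. If the initial states agree, the algorithm and the ideal process agree unless a real point is ignored. By (C1), the expected number of ignored points for one subject is

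$$\int_0^{T_i\wedge1}G'(t)\int(w-a)\varphi\,d\theta\,dt\le\sup_t\mathrm E_\varphi(w/h'-1)_+,$$

because $\int G'h'\,dt\le1$.

Let $s=\sigma\|z\|_2\le\sigma$, and let $\zeta$ be standard normal. Exponential tilting gives

$$\mathrm E_\varphi(w/h'-1)_+\le e^{\gamma^Tz-\mu}\,P(s\zeta+s^2/2+\gamma^Tz>\mu)\le\exp\Big\{-\frac{(\mu-\rho-\sigma^2/2)^2}{2\sigma^2}\Big\}=\frac\delta{2n}.$$

A union bound over subjects gives $P(C'\ne C^\circ)\le\delta$.

**Loss.** We have $h'\le e^{2\mu}h$. Also $e^{-x}-\exp(-xe^{2\mu})\le2\mu/e\le\mu$ for every $x\ge0$. Therefore

$$P(T_i^*\le C_i)-P(T_i^*\le C_i')\le\mu+\delta .$$

Every retained failure is an observed failure, so summing over $i$ bounds $\mathrm EL$. ∎

## APPENDIX D. PROOF OF THEOREM 4

Write $c_i=I(\Delta_i=0,\ y_i<1)$.

**Part (a).** Choose $\nu\in(1/2,1)$ with $2s\nu>d$. Then $K^2=2^{d+1}\sum a_{lk}^{-\nu}$ is finite. In particular, point evaluations are uniformly bounded in the Hilbert norm $(\sum a_{lk}g_{lk}^2)^{1/2}$. On the ball of radius $B$ in this norm, the negative log-likelihood

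$$f\mapsto\int_0^{y_i}e^{f(t,X_i)}dt-c_if(y_i,X_i)$$

is convex and uniformly Lipschitz. Its excess risk is

$$\mathrm E\int_0^{y_i}\{e^f-e^g-e^g(f-g)\}\,dt\ge c\|f-g\|_{L^2}^2,$$

by boundedness and the two positivity conditions.

For a convex Lipschitz loss on a Hilbert ball, averaged projected stochastic gradient descent on $m$ observations has expected excess risk $O(m^{-1/2})$ [20]. Apply it to a pilot of size $m=\lceil\sqrt n\rceil$. By Markov's inequality, the estimate satisfies $\|\hat g-g\|_{L^2}\le m^{-1/8}$ except with probability $O(m^{-1/4})$.

Define

$$Z_{lk}=a_{lk}^{-\nu/2}\psi_{lk}/K,\qquad\gamma_{lk}=Ka_{lk}^{\nu/2}(g_{lk}-\hat g_{lk}).$$

Then $\|Z\|_2\le1$ and $g-\hat g=\gamma^TZ$. On the event above, Hölder's inequality gives

$$\|\gamma\|_2\le K(2B)^\nu m^{-(1-\nu)/8}=:\rho .$$

Keep finitely many coordinates of $Z$, enough that the omitted part of $\gamma^TZ$ is uniformly at most $n^{-2}$. Omitting that part changes the law of the main sample by $O(1/n)$ in total variation. Now apply Theorem 3 conditionally on the pilot, with $\delta=\sqrt\rho$. The error and the lost fraction, including the pilot and the exceptional event, are polynomially small.

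**A lower bound for (b) and (c).** Independently of $X_i$, let each subject fail from cause 2 at time $1/10$ or from cause 1 at time 1, with equal probabilities. Let $F$ be a random function of the covariates with $|F|\le1$, independent of the covariate sample. Put

$$\Sigma_{ij}=\mathrm E_F\{F(X_i)F(X_j)\},\qquad\kappa=\mathrm E\Sigma_{11}>0,$$

where $\mathrm E_F$ averages over $F$ only. Assume that

$$\mathrm E\max_{v,r\in[-1,1]^n}\Big|\sum_{i\ne j}v_i\Sigma_{ij}r_j\Big|\le\kappa n/100.\tag{D1}$$

We claim that for every sufficiently small $\eta>0$, depending on $\kappa$, there is $\delta_0=\delta_0(\kappa,\eta)>0$ with the following property. A reduction with error at most $\delta_0$ under $g=0$ and under every $g=\eta F/\sqrt n$ has $\mathrm E_0L\ge\kappa n/20$. Here $\mathrm E_0$ refers to $g=0$ and includes averaging over $F$.

Define

$$r_i=c_i-y_i,\qquad v_i=I(y_i'\ge1)(2\Delta_i'-1),$$

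$$S=n^{-1/2}\sum_iF(X_i)r_i,\qquad U=-n^{-1/2}\sum_iF(X_i)v_i .$$

Let $f_i$ indicate an observed cause 1 failure. Checking the three types of record shows that

$$-v_ir_i\ge f_i-2(f_i-\Delta_i')-I(\varepsilon_i=2)/10 .$$

Under $g=0$, the outcomes are independent of the covariates, and $\mathrm E_0f_i-1/20=1/(2e)-1/20>0.13$. Together with (D1), this gives

$$\mathrm E_0(US)\ge0.12\kappa-2\,\mathrm E_0L/n,\qquad\mathrm E_0U^2\le2.\tag{D2}$$

The $r_i$ are independent, centered and bounded by 1, so $\mathrm E_0S^4\le3$.

For fixed $F$, the likelihood ratio of $g=\eta F/\sqrt n$ to $g=0$ is $\prod_i(1+\zeta_i)$. Under $g=0$ the $\zeta_i$ are independent and centered, and

$$\zeta_i=\eta F(X_i)r_i/\sqrt n+O(\eta^2/n).$$

Expanding the product into orthogonal terms shows that it equals $1+\eta S+R$, where $R$ has second moment $O(\eta^4)$.

Let $U_M$ be $U$ clipped to $[-M,M]$. Under (2), given the covariates and $C^\circ$, the nonzero $v_i$ are independent fair signs. For fixed $F$, the variable $U$ is then symmetric with variance at most 1. Hence, for the actual output, $U_M$ has mean at most $2M\delta_0$ in absolute value under both hypotheses, and $P_0(|U|>M)\le M^{-2}+\delta_0$.

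Subtracting the two means gives

$$\eta\,\mathrm E_0(U_MS)\le4M\delta_0+O(M\eta^2).$$

Applying Hölder's inequality to $(U-U_M)S$ now yields

$$\mathrm E_0(US)\le4M\delta_0/\eta+O(M\eta)+2(M^{-2}+\delta_0)^{1/4}.$$

Choose $M$ large, then $\eta$ small, then $\delta_0$ small, so that the right side is at most $0.02\kappa$. The claim follows from (D2).

**Part (b).** Let the first $d$ covariates be uniform. Fix a nonzero smooth function $b$ with $|b|\le1$ and support inside the unit cube, and let $\kappa=\int b^2$. Divide the cube into $q^d$ equal cells, where $q=\lceil(100n/\kappa)^{1/d}\rceil$. On each cell, let $F$ be a rescaled copy of $b$ multiplied by an independent fair sign.

Then $\Sigma_{ij}=0$ unless $X_i$ and $X_j$ share a cell. The expected number of such ordered pairs is at most $n^2/q^d$, so (D1) holds.

The cosine coefficients of $F$ satisfy $\sum_k(1+\|k\|_2)^{2s}F_k^2=O(q^{2s})$. For even integer $s$ this follows by integration by parts, and for other $s$ by Hölder's inequality. Since $s\le d/2$, the bound is $O(n)$. Thus $\eta F/\sqrt n$ lies in the ball of radius $B$ for a small enough constant $\eta$, and the claim applies.

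**Part (c).** Take $F(x)=x_k$ with $k$ uniform on $\{1,\dots,p\}$. Then $\kappa=1$, and $\Sigma$ is the sample second moment matrix of $p$ independent sign vectors in $\mathbb R^n$. The covariance bound [21, Theorem 4.7.1] gives

$$\mathrm E\|\Sigma-I\|_{\rm op}=O\big(\sqrt{n/p}+n/p\big).$$

So (D1) holds once $p/n$ exceeds an absolute constant, and the claim applies. ∎

## APPENDIX E. PROOF OF THEOREM 5

**Part (a).** First work under (2), conditionally on the covariates and $C^\circ$. Given the past and the time of the next failure, the failing subject is drawn from the risk set with probability proportional to $e^{\beta_0^TX_j}$. The $k$th score coordinate after $r$ failures, $U_r$, thus has conditionally centered increments, each confined to an interval of length 2.

By Hoeffding's lemma and the normal mixture of Robbins [22], the process

$$(r+1)^{-1/2}\exp\{U_r^2/(2r+2)\},$$

stopped at the last failure, is a nonnegative supermartingale starting at 1. It reaches $p/\delta$ with probability at most $\delta/p$. A union bound over $k$ and the definition of error give $\|\nabla l(\beta_0)\|_\infty\le\lambda/2$ for the reduced data, with probability at least $1-2\delta$.

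On that event, let $v=t(\hat\beta-\beta_0)$ with $0\le t\le1$. Concavity of the penalized objective gives

$$0\le D(v)\le\tfrac\lambda2\|v\|_1+\lambda\|\beta_0\|_1-\lambda\|\beta_0+v\|_1 .$$

The right side is at most $\frac32\lambda\|\beta_0\|_1$. It is also at most $\frac32\lambda\|v_S\|_1-\frac12\lambda\|v_{S^c}\|_1$, so $v$ lies in the cone defining $\phi$.

Between $\beta_0$ and $\beta_0+v$, every risk set probability is at least $e^{-2\|v\|_1}$ times its value at $\beta_0$. Hence

$$D(v)\ge\tfrac12e^{-2\|v\|_1}\phi\|v_S\|_1^2/|S|.$$

Combining the upper and lower bounds yields

$$\|v\|_1e^{-2\|v\|_1}\le12\lambda|S|/\phi<1/(2e).$$

So $\|v\|_1$ never equals $1/2$ along the segment, and it is below $1/2$ at $t=1$. This gives $\|\hat\beta-\beta_0\|_1\le12e\lambda|S|/\phi\le33\lambda|S|/\phi$.

**Part (b).** Let $R_i$ be the original PSH risk set, consisting of the subjects with $y_j\ge y_i$ or an observed competing event. PSH-SAFE eliminates feature $k$ when

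$$\lambda>\max\Big\{\sum_i\big(X_{ik}-\min_{j\in R_i}X_{jk}\big),\ \sum_i\big(\max_{j\in R_i}X_{jk}-X_{ik}\big)\Big\},$$

where the sums run over observed cause 1 failures. All summands are nonnegative.

Both algorithms retain a subset of these failures, and $R_i'\subseteq R_i$ for each retained failure. Therefore $|\partial l/\partial\beta_k|<\lambda$ for every $\beta$, which forces $\hat\beta_k=0$. ∎
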